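\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\BF}{{\rm BF}}
\newcommand{\ABF}{{\rm ABF}}
\newcommand{\IBF}{{\rm IBF}}
\newcommand{\E}{{\rm E}}
\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}

\title{\bf Bayesian Model Comparison in Linear Mixed Models: Uniformly Accurate Bayes Factors from an Optimal Number of Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a Bayes factor in the Bayesian linear mixed model can be recovered from least squares summary statistics. The plug-in approximation of Wen (2014) has a stated relative error of $O(1/n)$, a rate that fails for effects of fixed size. We construct an approximation from $k$ fits at prescribed variance ratios. It never exceeds the true Bayes factor, and its error on the log scale is $O(n\varrho^k)$ for an explicit $\varrho<1$. The bound has explicit constants and holds for every data set, every signal strength, any number of SNPs and any prior on the variance ratio. We also prove a lower bound for adaptive procedures: for a fixed accuracy on all data sets, $\log n/\log(1/\varrho)+O(1)$ fits are necessary and sufficient. The guarantees carry over to SNP set testing and to all models of a fine-mapping analysis simultaneously.
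\end{abstract}

\section{Introduction}

Linear mixed models are a standard tool for handling relatedness and population structure in genetic association studies (Kang et al., 2010; Zhou and Stephens, 2012). Bayes factors under these models serve to rank SNPs, test SNP sets and locate causal variants. A study needs millions of them, so the integral over the variance components is usually approximated. Extending Wakefield (2009), Wen (2014, Proposition 1) gave an approximate Bayes factor (ABF) that uses the summary statistics at one estimate of the variance components, and stated that its relative error is $O(1/n)$.

Higher rates are available from general asymptotic theory. Fully exponential Laplace approximations give $O(n^{-2})$ for ratios of nearby integrals (Tierney and Kadane, 1986), and adaptive Gauss--Hermite quadrature with $k$ nodes gives $O_P(n^{-\lfloor(k+2)/3\rfloor})$ (Bilodeau et al., 2024). These results need a smooth prior and a dominant interior mode with enough curvature. For mixed models, Pirinen et al.\ (2013) and Runcie and Crawford (2019) integrate numerically, refitting the model at every grid point. A grid fixed in advance has to resolve a posterior whose width is typically of order $n^{-1/2}$.

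In this paper we interpolate the summary statistics instead of the likelihood. We first show that the resulting Bayes factor has an error that is exponentially small in the number of fits, without any regularity of the likelihood or any sampling assumption. We then show that this number of fits is optimal up to an additive constant. Finally, we give a version that is a finite sum, and we obtain errors of any polynomial order from a bounded number of fits in the regular setting. We know of no earlier uniform bound, or lower bound, of this kind for these Bayes factors.

Our tools come from approximation theory. For scalar Markov functions, the interpolation error in Lemma 1 below, including its constant, was obtained for multipoint Pad\'e approximants by Beckermann et al.\ (2022). We need a linear scheme, which passes to matrices; it is a skeleton approximation of the Cauchy kernel in the sense of Oseledets (2007) and Druskin et al.\ (2009). Shustin and Avron (2021) control Gaussian likelihoods through two-sided matrix inequalities in a different setting. The lower bound uses a topological argument of Fisher and Micchelli (1980).

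\section{Model and Notations}

The Bayesian linear mixed model (BLMM) of Wen (2014) is
\begin{equation}
y=X\alpha+G\beta+u+e,\qquad u\sim{\rm N}(0,\lambda\tau^{-1}K),\quad e\sim{\rm N}(0,\tau^{-1}I).
\end{equation}
Here $X$ is $n\times q$ of rank $q<n$, $G$ is $n\times p$, and $K$ is positive semidefinite. The prior on $\alpha$ is flat, and $\beta\sim{\rm N}(0,W)$, where $W$ may be singular and may depend on $(\lambda,\tau)$. The null model is $W=0$. Both models share a prior $\Pi(d\lambda,d\tau)$, under which $\lambda$ is finite and lies in $[a,b]$, with $0\le a<b\le\infty$. It may be improper if both marginal likelihoods are finite.

Let $m=n-q$, and let the columns of $A$ be an orthonormal basis for the orthogonal complement of $X$. Integrating out $\alpha$ leaves a constant multiple of the likelihood of $A'y$ (Harville, 1974). From now on $y,G,K$ stand for $A'y,A'G,A'KA$. We fix numbers $0\le d_-<d_+$ such that the eigenvalues of $K$ lie in $[d_-,d_+]$.

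Write $\Sigma(\lambda)=I+\lambda K$ and $D(\lambda)=|\Sigma(\lambda)|$. A {\em fit} at $\lambda$ returns the generalized least squares summary statistics
\begin{equation}
S(\lambda)=(y~~G)'\,\Sigma(\lambda)^{-1}(y~~G)=\begin{pmatrix}R&U'\\U&H\end{pmatrix}.
\end{equation}
With $Q_\lambda(\beta)=R-2\beta'U+\beta'H\beta$, the Bayes factor is $\BF=M(S,W)/M(S,0)$, where
\begin{equation}\label{marg}
M(S,W)=\iint D(\lambda)^{-1/2}\tau^{m/2}e^{-\tau Q_\lambda(\beta)/2}\,{\rm N}(d\beta;0,W)\,\Pi(d\lambda,d\tau).
\end{equation}
The integral of $e^{-\tau Q_\lambda(\beta)/2}$ over $\beta$ equals $e^{-\tau R/2}$ times
\begin{equation}\label{abf}
|I+\tau HW|^{-1/2}\exp\{\tfrac12\tau^2U'W(I+\tau HW)^{-1}U\}.
\end{equation}
Wen's $\ABF(\kappa)$ is (\ref{abf}) at an estimate of $(\lambda,\tau)$, which moves from the null to the full-model maximum likelihood estimate as $\kappa$ goes from 0 to 1. The function $D$ and the denominator $M(S,0)$ do not involve $G$. They are computed once per study, and we treat them as known.

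We use two conditions on the prior.

\begin{itemize}
\item[(C1)] $W=\Phi$ or $W=\Phi/\tau$ for a positive semidefinite matrix $\Phi$. Given $\lambda$, $\tau$ has a density $h(\tau\mid\lambda)$ such that $\tau^{1-c_0}h(\tau\mid\lambda)$ is nonincreasing, for some $c_0\ge0$.
\item[(C2)] $b<\infty$, $y\neq0$, $W=\Phi/\tau$ and $\Pi=\Pi_1(d\lambda)\,d\tau/\tau$, where $\Pi_1$ has a probability density bounded away from 0 and $\infty$ on $[a,b]$.
\end{itemize}

Condition (C1) leaves the prior on $\lambda$ arbitrary. It covers gamma priors on $\tau$, half-Cauchy priors on $\tau^{-1/2}$, and (C2), for which $c_0=0$. Under (C1) we put
\[
\nu=\tfrac12\{m+\min(p,m)\}+c_0\le n+c_0 .
\]
Under (C2), $M(S,W)$ is a constant multiple of $\int L(\lambda;S,\Phi)\,\Pi_1(d\lambda)$, where
\begin{equation}\label{L}
L(\lambda;S,\Phi)=D^{-1/2}\,|I+H\Phi|^{-1/2}\{R-U'\Phi(I+H\Phi)^{-1}U\}^{-m/2}.
\end{equation}

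\section{Model Comparison in the BLMM}

We start by defining the approximation. Let
\[
s=s(\lambda)=\Big(\frac{1+\lambda d_+}{1+\lambda d_-}\Big)^{1/2}.
\]
Take distinct nodes $\lambda_1,\dots,\lambda_k\ge0$, write $s_j=s(\lambda_j)$, and set
\begin{align}
\Gamma(\lambda)&=(1+\lambda d_-)\Big\{\prod_j(s+s_j)-\prod_j|s-s_j|\Big\}^2,\nonumber\\
\bar S(\lambda)&=\sum_{j=1}^kc_j(\lambda)S(\lambda_j),\qquad
c_j(\lambda)=\frac{\Gamma(\lambda_j)}{\Gamma(\lambda)}\prod_{i\ne j}\frac{s^2-s_i^2}{s_j^2-s_i^2}.\label{sbar}
\end{align}
The {\em interpolated Bayes factor} is
\[
\IBF=M(\bar S,W)/M(S,0).
\]
It depends on the genotypes only through the $k$ fits. Its error is governed by
\[
B(\lambda)=\prod_j\frac{|s-s_j|}{s+s_j},\qquad \delta(\lambda)=\frac{4B(\lambda)}{\{1-B(\lambda)\}^2}.
\]

To choose the nodes, put $s_a=s(a)$, $s_b=s(b)$ and $\gamma=(s_b/s_a)^2$. Then $\gamma\le\min(b/a,\,d_+/d_-,\,1+bd_+)$. For finite $\gamma$, let $\omega$ be the probability density on $[s_a,s_b]$ proportional to $\{(s^2-s_a^2)(s_b^2-s^2)\}^{-1/2}$. The {\em Zolotarev nodes} are those for which $s_j$ is the $(j-\frac12)/k$ quantile of $\omega$. Let $\mathcal K$ and $\mathcal K'$ be the complete elliptic integrals of the first kind with moduli $\gamma^{-1/2}$ and $(1-1/\gamma)^{1/2}$, and define
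\begin{equation}\label{rho}
\varrho=\exp(-\pi\mathcal K/\mathcal K')\le\exp\{-\pi^2/\log(16\gamma)\}.
\end{equation}
Our main result follows. It is proved in Appendix A.

\begin{prop}
(i) For every data set, every prior and every choice of nodes,
\begin{equation}\label{general}
0\le\log\BF-\log\IBF\le\tfrac12\,\E\{\delta(\lambda)\,\tau Q_\lambda(\beta)\mid y\},
\end{equation}
where the expectation is over the posterior under the alternative model. Under (C1), the right side is at most $\nu\,\E\{\delta(\lambda)\mid y\}$.

(ii) Assume (C1) and $\gamma<\infty$, and use $k$ Zolotarev nodes with $2\varrho^k<1$. Then, for every data set,
\begin{equation}\label{main}
0\le\log\BF-\log\IBF\le\frac{8\,\nu\,\varrho^k}{(1-2\varrho^k)^2}.
\end{equation}
\end{prop}

\noindent{\bf Remark 1.} For any $r>0$, taking $k=\lceil(r+1)\log n/\log(1/\varrho)\rceil$ gives
\[
\BF=\IBF\cdot\{1+O(n^{-r})\}
\]
uniformly in $y$, $G$, $p$, $\Phi$, the prior on $\lambda$, and all $K$ with spectrum in $[d_-,d_+]$. The posterior of $\lambda$ may be diffuse, multimodal or concentrated at a boundary. The matrix $G$ may be collinear or have more columns than rows. The nodes do not depend on $y$ or $G$, and no optimization is needed.

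\medskip
\noindent{\bf Remark 2.} One can always make $\gamma$ finite. If $b=\infty$ and $K$ is singular, the part of $S(\lambda)$ that comes from the null space of $K$ is constant in $\lambda$ and costs one more fit. Subtract it, interpolate the remainder with $d_->0$ a lower bound on the positive eigenvalues, and add it back. Lemma 1, and hence the proposition, remains valid.

\medskip
\noindent{\bf Remark 3.} By the same lemma, $M(\bar S/(1+\delta),W)/M(S,0)\ge\BF$. The $k$ fits therefore give a computable interval that contains the Bayes factor.

\subsection{Optimal number of fits}

The bound (\ref{main}) becomes small once $k$ passes $\log n/\log(1/\varrho)$. We now show that no method does better, even for a single SNP $g$ and even with more information than fits provide.

A {\em $k$-query procedure} knows $y$, $K$, the prior, and every quadratic form $g'f(K)g$. It learns $k$ statistics $g'f_1(K)y,\dots,g'f_k(K)y$, where each real function $f_j$ may depend on the earlier answers. It then returns a number $\widehat\BF$ by a deterministic rule. A fit at $\lambda$ costs one query, with $f(d)=1/(1+\lambda d)$, and so does each derivative of a fit. The class thus contains the IBF, plug-in rules, Laplace approximations and adaptive quadrature.

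\begin{prop}
Assume (C2) with $p=1$, and fix $a,b,d_-,d_+,\Pi_1$ and $\Phi>0$. There is $c>0$ with the following property. For every large $m$ there are $y$ and $K$, with spectrum in $[d_-,d_+]$, such that every $k$-query procedure with $k\le cm$ satisfies
\[
\sup_{g\in\mathbb R^m}|\log\widehat\BF-\log\BF|\ge c\,\min\{m\varrho^k,(m\varrho^k)^2\}.
\]
\end{prop}

The proof is in Appendix B. Let $k^*$ be the smallest number of queries, or of fits, that guarantees an error of at most $\varepsilon$ in $\log\BF$ on all data sets. For large $m$ and $e^{-\sqrt m}\le\varepsilon\le1$, Propositions 1 and 2 give
\begin{equation}\label{kstar}
\frac{\log m+\frac12\log(1/\varepsilon)}{\log(1/\varrho)}-C\le k^*\le\frac{\log m+\log(1/\varepsilon)}{\log(1/\varrho)}+C,
\end{equation}
with $C$ independent of $m$ and $\varepsilon$. For fixed $\varepsilon$, the IBF is therefore optimal up to an additive constant. Any procedure with a bounded number of fits has a worst-case error of order at least $m$.

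\subsection{A closed-form version}

Under (C2) the IBF still contains an integral over $\lambda$, which can be replaced by a finite sum. Take the $N$-point Gauss rule for the prior $\Pi_1$ in the variable $\log(1+\lambda d_+)$. Denote its nodes on the $\lambda$ scale by $x_i$ and its weights by $w_i$, and set
\[
\IBF_N=\sum_{i=1}^Nw_iL(x_i;\bar S,\Phi)\Big/\sum_{i=1}^Nw_iL(x_i;S,0).
\]

\begin{prop}
Assume (C2) and the setting of Proposition 1(ii). Let $m\ge2$ and $0<\varepsilon<1$. There is a constant $C$, depending only on $a,b,d_+$ and $\Pi_1$, such that $N\ge C\sqrt m\log(m/\varepsilon)$ implies, for every data set,
\[
|\log\BF-\log\IBF_N|\le\varepsilon+8\nu\varrho^k/(1-2\varrho^k)^2 .
\]
\end{prop}

The proof is in Appendix C. The numbers $D(x_i)$ and $c_j(x_i)$ are shared by all SNPs. For one SNP the sum takes $O(Nk)=O\{\sqrt m\log^2(m/\varepsilon)\}$ operations, which is asymptotically less than the cost of reading its genotypes.

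\subsection{Connection with the plug-in approximation}

The $O(1/n)$ rate stated by Wen (2014) needs a restriction on the signal. Take (C2) with $p=1$, fixed $\Phi>0$ and $q$, $K=0$, and $H$ of order $n$. Suppose that the squared correlation $r^2=U^2/(HR)$ is a constant in $(0,1)$. Wen's estimate of $\tau$ is $n/\{R(1-\kappa r^2)\}$, so (\ref{abf}) and (\ref{L}) give
\[
\log\BF-\log\ABF(\kappa)=\frac n2\Big\{-\log(1-r^2)-\frac{r^2}{1-\kappa r^2}\Big\}+O(1).
\]
The term in braces is $(\frac12-\kappa)r^4+(\frac13-\kappa^2)r^6+\cdots$. For each $\kappa$ it is nonzero at all small $r^2$, so the error grows linearly in $n$.

Proposition 2 rules out a uniform repair with a bounded number of fits. In a regular sampling model, however, a bounded number of well-placed fits achieves any polynomial rate. We assume the following as $n\to\infty$.

\begin{itemize}
\item[(C3)] The quantities $p,q,k,a,b,d_\pm$ are fixed, $b<\infty$, and $G$ has rank $p$. The data follow the model with parameters $(\beta_0,\lambda_0,\tau_0)$, where $\tau_0$ and $\lambda_0\in[a,b]$ are fixed. The eigenvalues of $K$ compressed to the orthogonal complement of $G$ have empirical variance bounded away from zero. Either $W=\Phi$ or $W=\Phi/\tau$. The prior density of $(\lambda,\log\tau)$ on $[a,b]\times\mathbb R$ is at most $Ce^{C|\log\tau|}$ and is bounded away from zero near the true value.
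\end{itemize}

Let $V_0=\{\tau_0H(\lambda_0)\}^{-1}$, and let $W_0$ be the value of $W$ at $\tau_0$.

\begin{prop}
Assume (C3).

(i) Suppose that $\beta_0'(V_0+W_0)^{-1}\beta_0=O(1)$. If the nodes lie in $[a,b]$ within $O_P(n^{-1/2})$ of the full-model restricted maximum likelihood (REML) estimate of $\lambda$, then
\[
\log\BF-\log\IBF=O_P(n^{1-k/2}).
\]

(ii) Suppose that (C2) holds and $\beta_0'V_0^{-1}\beta_0=O(1)$. If $(x_j,w_j)$ is the $k$-point Gauss rule for the null posterior of $\lambda$, then
\[
\BF=\sum_{j=1}^kw_j\frac{L(x_j;S,\Phi)}{L(x_j;S,0)}\cdot\{1+O_P(n^{-k})\}.
\]
\end{prop}

The proof is in Appendix D. Part (i) covers every fixed $\beta_0$ when $\Phi$ is fixed and nonsingular. Part (ii) covers the null model and local alternatives, and its nodes come from the null model alone. It recovers the rate $1/n$ with one fit and gains a factor $1/n$ with each further fit. Both parts allow $\lambda_0$ to be on the boundary.

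\section{Genetic Association Analysis with Bayes Factors}

In this section, $\varepsilon$ denotes the right side of (\ref{main}).

\subsection{Bayesian Hypothesis Testing}

If $\Pi$ is proper, $\BF$ has mean one under the null predictive distribution. Since $\IBF\le\BF$, Markov's inequality gives $\Pr(\IBF\ge t)\le1/t$ under that distribution, for any number of nodes. The approximation cannot create spurious evidence.

The inequalities $e^{-\varepsilon}\BF\le\IBF\le\BF$ are also preserved by averaging. They hold for any mixture over $\Phi$, such as an average of burden and variance component models over a grid of effect sizes. All components use the same $k$ fits.

\subsection{Bayesian Variable Selection in the BLMM}

In fine-mapping, each set of causal SNPs corresponds to a matrix $\Phi$ supported on that set. One set of $k$ fits for the region gives (\ref{main}) for all $2^p$ models at once. For any prior over models, replacing $\BF$ by $\IBF$ multiplies every unnormalized posterior weight by a number in $[e^{-\varepsilon},1]$. Every posterior model probability and inclusion probability is therefore correct to within a factor $e^{\pm\varepsilon}$.

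\section{Numerical Illustration}

Table 1 lists numbers of fits that suffice in Proposition 1(ii), using $\nu\le n$ (that is, $c_0=0$) and the upper bound in (\ref{rho}). The entries are evaluations of the bound, so they hold for all data and all $p$. For example, a prior supported on $\lambda\in[0.1,10]$ has $\gamma\le100$ whatever the kinship matrix. With 500,000 individuals, 15 fits then determine every Bayes factor to within 1\%.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{$n=336$}&\multicolumn{2}{c}{$n=500{,}000$}\\
$\gamma$&$\varepsilon=10^{-2}$&$\varepsilon=10^{-6}$&$\varepsilon=10^{-2}$&$\varepsilon=10^{-6}$\\
\hline
$10$&7&12&11&15\\
$10^2$&10&17&15&22\\
$10^4$&16&27&25&36\\
\hline
\end{tabular}
\caption{Numbers of fits that guarantee $0\le\log\BF-\log\IBF\le\varepsilon$.}
\end{table}

\section{Discussion}

We have replaced an asymptotic $O(1/n)$ approximation by one whose error is bounded on every data set and decays exponentially in the number of fits. For a fixed accuracy, we have found the number of fits required up to an additive constant.

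Several questions remain. The two sides of (\ref{kstar}) differ by a factor of two in the coefficient of $\log(1/\varepsilon)$. The lower bound concerns deterministic procedures and real-valued covariates, and we have not shown that it persists for genotypes in $\{0,1,2\}$. The upper bounds assume exact arithmetic and a single kinship matrix. Models with several kinship matrices or binary traits need further work.

\appendix

\section{Derivation of the Interpolated Bayes Factor}

Auxiliary symbols are local to each appendix. We write $\preceq$ for the order on symmetric matrices.

\subsection{Interpolation of the summary statistics}

\begin{lemma}
For all $\lambda\ge0$, $\;S(\lambda)\preceq\bar S(\lambda)\preceq\{1+\delta(\lambda)\}S(\lambda)$.
\end{lemma}

\begin{proof}
The claim is trivial at a node, so let $\lambda$ be another point. Put $v=s^2$, $v_j=s_j^2$, and
\[
P(v)=\tfrac12\Big\{\prod_j(s_j+s)^2+\prod_j(s_j-s)^2\Big\},\quad \Omega(v)=\prod_j(v_j-v),\quad T=P/\Omega .
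\]
The expression defining $P$ is even in $s$, so $P$ is a polynomial of degree $k$ in $v$. We have $T=(\xi+1/\xi)/2$ with $\xi=\prod_j(s_j+s)/(s_j-s)$. For imaginary $s$, $|\xi|=1$. Hence $|T(-z)|\le1$ for $z\in[0,\infty]$. At $s=s(\lambda)$ we have $\eta:=1/|T(v)|=2B/(1+B^2)<1$.

The partial fraction expansion of $T$ is
\[
T(v)=T(\infty)+\sum_j\frac{P(v_j)}{\Omega'(v_j)(v-v_j)}.
\]
Subtracting the same expansion at $-z$ and dividing by $T(v)$ gives
\begin{equation}\label{pf}
1-\frac{T(-z)}{T(v)}=\sum_j\frac{P(v_j)}{P(v)}\,\frac{v+z}{v_j+z}\prod_{i\ne j}\frac{v-v_i}{v_j-v_i}.
\end{equation}
For $d\in[d_-,d_+]$, take $z=(d_+-d)/(d-d_-)\in[0,\infty]$. Then
\[
\frac{v+z}{v_j+z}=\frac{1+\lambda d}{1+\lambda_jd}\cdot\frac{1+\lambda_jd_-}{1+\lambda d_-}.
\]
Moreover $\Gamma(\lambda)=2(1+\lambda d_-)P(v)(1-\eta)$ and $\Gamma(\lambda_j)=2(1+\lambda_jd_-)P(v_j)$. So (\ref{pf}) becomes
\[
\sum_jc_j(\lambda)\frac{1+\lambda d}{1+\lambda_jd}=\frac{1-T(-z)/T(v)}{1-\eta}\in\Big[1,\frac{1+\eta}{1-\eta}\Big]=[1,1+\delta].
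\]
Applying this to each eigenvalue of $K$ gives
\[
\Sigma(\lambda)^{-1}\preceq\sum_jc_j(\lambda)\Sigma(\lambda_j)^{-1}\preceq(1+\delta)\Sigma(\lambda)^{-1}.
\]
Multiply by $(y~~G)'$ on the left and $(y~~G)$ on the right.
\end{proof}

\subsection{Proof of Proposition 1}

Let $\bar Q_\lambda(\beta)$ be the quadratic built from $\bar S(\lambda)$. Evaluating Lemma 1 at the vector $(1,-\beta')'$ gives $0\le\bar Q-Q\le\delta Q$. By (\ref{marg}),
\[
\IBF/\BF=\E\big\{e^{-\tau(\bar Q-Q)/2}\mid y\big\}.
\]
This is at most one, and by Jensen's inequality it is at least $\exp[-\frac12\E\{\delta\tau Q\mid y\}]$. This proves (\ref{general}).

Now assume (C1), and condition on $y$, $\lambda$ and $G\beta$, which determine $Q$. Let $r\le\min(p,m)$ be the rank of $G\Phi G'$. As a function of $\tau$, the prior density of $G\beta$ on its support is constant if $W=\Phi$. If $W=\Phi/\tau$, it is proportional to $\tau^{r/2}e^{-t\tau}$ for some $t\ge0$. In both cases the conditional density of $\tau$ is $\tau^{\nu-1}e^{-\tau Q/2}$ times a nonincreasing function.

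Suppose that $Q>0$. An increasing and a nonincreasing function of one random variable have nonpositive covariance. So the conditional mean of $\tau$ is at most the mean $2\nu/Q$ of the gamma law with shape $\nu$ and rate $Q/2$. Thus $\E(\tau Q/2\mid y,\lambda,G\beta)\le\nu$, which is also true if $Q=0$. This completes part (i).

For part (ii), we use Zolotarev's solution of his third problem (Akhiezer, 1990; Wachspress, 2013). The nodes
\[
s_j=s_b\,{\rm dn}\{(2j-1)\mathcal K'/(2k)\},\qquad\text{with modulus }(1-1/\gamma)^{1/2},
\]
which are the stated quantiles of $\omega$ in reverse order, satisfy $\max_{[a,b]}B=Z_k^{1/2}$. Here $Z_k$ is the Zolotarev number of the intervals $[-s_b,-s_a]$ and $[s_a,s_b]$. Beckermann and Townsend (2017, Corollary 3.2 and the display after it) prove $Z_k\le4\varrho^{2k}$ and the inequality in (\ref{rho}). Hence $\delta\le8\varrho^k/(1-2\varrho^k)^2$ on $[a,b]$, and part (i) gives (\ref{main}). \hfill$\square$

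\section{Lower Bound on the Number of Fits}

We construct three genotype vectors that a given procedure cannot distinguish but whose Bayes factors differ. Constants below depend only on the quantities fixed in Proposition 2. Put $s_*=(s_as_b)^{1/2}$ and $w=(s-s_*)/(s+s_*)$. There is $\rho\in(0,1)$ with $|w|\le\rho$ for $\lambda\in[a,b]$.

\subsection{Two facts on Blaschke products}

A Blaschke product of degree $l$ is a unimodular constant times $l$ factors $(z-z_j)/(1-\bar z_jz)$ with $|z_j|<1$. The first lemma is the argument of Fisher and Micchelli (1980).

\begin{lemma}
Take $k$ linear functionals on real power series, each depending on finitely many coefficients. There is a Blaschke product of degree at most $k$, with real coefficients, on which they all vanish.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector in $\mathbb R^{k+1}$, and consider the analytic functions on the unit disc whose first $k+1$ Taylor coefficients are $x$. By the Carath\'eodory--Fej\'er theorem, exactly one of them has the smallest supremum norm $\sigma(x)$, and it equals $\sigma(x)\mathcal B_x$ for a Blaschke product $\mathcal B_x$ of degree at most $k$.

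By uniqueness, $\mathcal B_x$ has real coefficients and $\mathcal B_{-x}=-\mathcal B_x$. The function $\sigma$ is a norm, hence continuous. If $x_n\to x$, every locally uniform limit point of $\sigma(x_n)\mathcal B_{x_n}$ has initial coefficients $x$ and norm at most $\sigma(x)$, so it equals $\sigma(x)\mathcal B_x$. By Montel's theorem, the coefficients of $\mathcal B_x$ are therefore continuous in $x$. The functionals now define an odd continuous map from the $k$-sphere to $\mathbb R^k$, which has a zero by the Borsuk--Ulam theorem.
\end{proof}

\begin{lemma}
If $\mathcal B$ is a Blaschke product of degree at most $k$, then $\int_{s_a}^{s_b}|\mathcal B(w)|\,ds\ge c\varrho^k$.
\end{lemma}

\begin{proof}
As a function of $s$, each factor has modulus $|s-v|/|s+\bar v|$ for some $v$ with positive real part. This modulus does not increase when $v$ is replaced by $|v|$. For $v\ge0$ define
\[
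F(v)=\int\log\frac{s+v}{|s-v|}\,\omega(s)\,ds .
\]
The function $F$ is continuous and $F(0)=0$. The normalizing constant of $\omega$ is $s_b/\mathcal K'$. Differentiating and substituting $x=s^2$ gives
\[
F'(v)=\frac{s_b}{\mathcal K'}\int_{s_a^2}^{s_b^2}\frac{dx}{(x-v^2)\{(x-s_a^2)(s_b^2-x)\}^{1/2}},
\]
as a principal value when $s_a<v<s_b$. This is the Cauchy transform of an arcsine law. The integral equals $\pi\{(s_a^2-v^2)(s_b^2-v^2)\}^{-1/2}$ for $v<s_a$, vanishes on $(s_a,s_b)$, and is negative for $v>s_b$. Hence $\max F=F(s_a)=\pi\mathcal K/\mathcal K'=\log(1/\varrho)$.

It follows that $\int\omega\log|\mathcal B|\,ds\ge k\log\varrho$. By Jensen's inequality,
\[
\int|\mathcal B|\,ds=\int\frac{|\mathcal B|}{\omega}\,\omega\,ds\ge\varrho^k\exp\Big(-\int\omega\log\omega\,ds\Big),
\]
and the last integral is finite.
\end{proof}

\subsection{Data with a flat likelihood}

For an angle $\theta$, put
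\[
t(\theta)=\frac{s_*^2}{\sin^2(\theta/2)+s_*^2\cos^2(\theta/2)},\qquad
d(\theta)=d_-+(d_+-d_-)\frac{t(\theta)\sin^2(\theta/2)}{s_*^2}.
\]
Then $d(\theta)\in[d_-,d_+]$. Since $(1+w)/(1-w)=s/s_*$, we have
\begin{equation}\label{factor}
1+\lambda d(\theta)=\Lambda(\lambda)\,t(\theta)\,|1-we^{i\theta}|^2,\qquad\Lambda(\lambda)=\frac{1+\lambda d_-}{(1-w)^2}.
\end{equation}

Let $N=\lfloor m/2\rfloor$, $\theta_l=2\pi l/N$ and $\mu_l=2\sin^2\theta_l$ for $l=1,\dots,N$. Let $K$ be block diagonal with blocks $d(\theta_l)I_2$. For $\zeta\in[0,1]^N$, define the $l$th blocks of $y$ and $g(\zeta)$ to be
\[
\{t(\theta_l)\mu_l\}^{1/2}(1,\,0)\qquad\text{and}\qquad\{t(\theta_l)\mu_l\}^{1/2}\big(\zeta_l,\,(1-\zeta_l^2)^{1/2}\big).
\]
If $m$ is odd, add one coordinate with eigenvalue $d_-$ on which $y$ and $g$ vanish. Every form $g'f(K)g$ is independent of $\zeta$, and every $g'f(K)y$ is linear in $\zeta$.

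For a vector $e\in\mathbb R^N$, write
\[
\mathcal Pe=\frac1N\sum_le_l\,\frac{1-w^2}{|1-we^{i\theta_l}|^2}.
\]
By (\ref{factor}),
\[
R=H=\frac{N\,\mathcal P\mu}{\Lambda(1-w^2)},\qquad r:=\frac UR=\frac{\mathcal P(\mu\zeta)}{\mathcal P\mu},
\]
where $\mu\zeta$ is the entrywise product. The Poisson kernel has Fourier series $\sum_hw^{|h|}e^{ih\theta}$. So, for $0\le j\le N/2$, the operator $\mathcal P$ maps $(\cos j\theta_l)_l$ to $\sum_{h\equiv j\ ({\rm mod}\ N)}w^{|h|}=w^j+O(\rho^{N-j})$. Therefore, if $F$ is a real polynomial of degree at most $N/2$ with bounded coefficients,
\begin{equation}\label{poisson}
\mathcal P\{{\rm Re}\,F(e^{i\theta_l})\}_l=F(w)+O(\rho^{N/2}).
\end{equation}

Taking $F(z)=1-z^2$ gives $\mathcal P\mu=1-w^2+O(\rho^{N/2})$. Hence $R=H=(N/\Lambda)\{1+O(\rho^{N/2})\}$. Also $\prod_l(1-we^{i\theta_l})=1-w^N$, so (\ref{factor}) shows that $D/\Lambda^m$ varies by a bounded factor on $[a,b]$. The same is then true of $D^{-1/2}R^{-m/2}$. By (\ref{L}),
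\begin{equation}\label{Lr}
L(\lambda;S,\Phi)=D^{-1/2}R^{-m/2}(1+\Phi H)^{-1/2}\,e^{m\psi(r)/2},\qquad\psi(r)=-\log(1-\chi r^2),
\end{equation}
where $\chi=\Phi H/(1+\Phi H)=1-O(1/m)$.

Let $g^0$ correspond to $\zeta\equiv\frac12$, so that $r\equiv\frac12$. Then (\ref{Lr}) varies by a bounded factor on $[a,b]$. Consequently the posterior $\Pi_*$ of $\lambda$ under the alternative, for $g^0$, has a density in $s$ that is bounded below uniformly in $m$.

\subsection{Proof of Proposition 2}

Run the procedure on $g^0$, and let $f_1,\dots,f_k$ be its queries. Put $J=\lfloor N/8\rfloor$. For a real power series $\mathcal B=\sum_jb_jz^j$, define
\[
\mathcal V\mathcal B=\sum_{j\le2J}\min(1,2-j/J)\,b_jz^j,\qquad e_l={\rm Re}\{(1-z^2)^2\,\mathcal V\mathcal B(z)\}\Big|_{z=e^{i\theta_l}} .
\]
By Lemma 2, we can choose a Blaschke product $\mathcal B$ of degree at most $k$ such that
\begin{equation}\label{annih}
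\sum_lf_j\{d(\theta_l)\}\,t(\theta_l)\,e_l=0,\qquad j=1,\dots,k.
\end{equation}

The polynomial $\mathcal V\mathcal B$ is a de la Vall\'ee Poussin mean, that is, twice one Fej\'er mean minus another. So $|\mathcal V\mathcal B|\le3$ on the unit circle and $|e_l|\le6\mu_l$. Let $g^\pm$ correspond to
\[
\zeta_l=\tfrac12\pm e_l/(24\mu_l)\in[\tfrac14,\tfrac34],\qquad\text{with }0/0=0.
\]
By (\ref{annih}) and induction on $j$, the procedure makes the same queries and receives the same answers for $g^0$, $g^+$ and $g^-$. It returns the same value for all three.

For $g^\pm$ we have $r=\frac12\pm\xi$, where $\xi=\mathcal Pe/(24\,\mathcal P\mu)$. Since $|b_j|\le1$, we have $\mathcal V\mathcal B(w)=\mathcal B(w)+O(\rho^J)$. For large $m$, $2J+4\le N/2$, so (\ref{poisson}) gives
\[
\xi=(1-w^2)\,\mathcal B(w)/24+O(\rho^J).
\]
If $k\le cm$ with $c$ small enough, then $\rho^J=o(\varrho^k)$. Lemma 3 now yields $\int|\xi|\,d\Pi_*\ge c_1\varrho^k$.

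The function $\psi$ is convex, and $\psi'(\frac12)=\chi/(1-\chi/4)\ge1$ for large $m$. In (\ref{Lr}), only $r$ depends on $\zeta$. Bounding $\psi$ below by its tangent at $\frac12$ and using Jensen's inequality, we obtain
\[
\frac{\BF(g^+)+\BF(g^-)}{2\,\BF(g^0)}\ge\int\cosh(m\xi/2)\,d\Pi_*\ge\cosh(c_1m\varrho^k/2).
\]
So the procedure errs by at least $\frac12\log\cosh(c_1m\varrho^k/2)$ on one of the three vectors. The result follows because $\log\cosh x$ is at least a constant multiple of $\min(x,x^2)$. \hfill$\square$

\section{Accuracy of the Closed-Form Version}

We prove Proposition 3. By the determinant lemma and Woodbury's identity,
\[
L(\lambda;S,\Phi)=|C_0+\lambda K|^{-1/2}\{y'(C_0+\lambda K)^{-1}y\}^{-m/2},\qquad C_0=I+G\Phi G'.
\]
The eigenvalues of $C_0^{-1/2}KC_0^{-1/2}$ have the form $d_+\xi_l$ with $\xi_l\in[0,1]$. In the variable $t=\log(1+\lambda d_+)$, $L$ is thus a positive constant times
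\[
\prod_la_l(t)^{-1/2}\Big\{\sum_lz_l^2/a_l(t)\Big\}^{-m/2},\qquad a_l(t)=1-\xi_l+\xi_le^t,
\]
for some real $z\ne0$.

If $0\le{\rm Im}\,t\le1$, each $a_l(t)$ has argument in $[0,1]$, so the sum is nonzero and has argument in $[-1,0]$. By symmetry, $\log L$ is analytic on $|{\rm Im}\,t|<1$, real on the real axis, and satisfies $|{\rm Im}\log L|\le m/2$. The interior derivative estimates for harmonic functions give $|(\log L)'|+|(\log L)''|\le Cm$ on $|{\rm Im}\,t|\le\frac12$. The first derivative is real on the real axis, so
\[
\log|L(t+iv)|\le\log L(t)+Cmv^2\qquad\text{for real $t$ and $|v|\le\tfrac12$.}
\]

Let $L_*$ be the maximum of $L$ on the interval of integration. Consider the Bernstein ellipse of this interval with parameter $e^\eta$, where $\eta=c/\sqrt m$ and $c$ is small. A point in the ellipse has imaginary part $O(\eta)$ and real part within $O(\eta^2)$ of the interval. Hence $|L|\le CL_*$ there. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), a polynomial of degree $2N-1$ approximates $L$ on the interval to within $C\eta^{-1}e^{-(2N-1)\eta}L_*$. The Gauss rule has positive weights and is exact for this polynomial, so its error is at most twice this amount.

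The bound on $(\log L)'$ gives $\int L\,d\Pi_1\ge cL_*/m$. The relative error of the rule is therefore at most $Cm^{3/2}e^{-cN/\sqrt m}$, for every $\Phi$ including $\Phi=0$. For the stated $N$, replacing $\Pi_1$ by its Gauss rule changes $\log\BF$ by at most $\varepsilon$. Finally, $\IBF_N$ is the IBF for this discrete prior, to which Proposition 1(ii) applies. \hfill$\square$

\section{Rates with a Bounded Number of Fits}

\subsection{Concentration of the posterior}

Assume the conditions of Proposition 4(i). Put
\[
\eta=\log(\tau/\tau_0),\qquad\psi(x)=e^x-1-x,\qquad\Delta=(\lambda-\lambda_0)^2+\psi(\eta).
\]
Also put $\hat\beta=H^{-1}U$, $V=(\tau H)^{-1}$ and $T=\hat\beta'(V+W)^{-1}\hat\beta$. Completing the square in (\ref{marg}) shows that the posterior density of $(\lambda,\eta)$ is proportional to the prior density times $e^\ell h$, where
\[
h=(|V_0+W_0|/|V+W|)^{1/2}e^{-T/2}
\]
and $\ell$ is the full-model REML log likelihood, normalized to vanish at $(\lambda_0,0)$. By Harville's identity, $\ell$ is the log likelihood of the $m-p$ contrasts orthogonal to $G$. Let $d_i$ be the eigenvalues of the compressed $K$, and let $r_i(\lambda)=(1+\lambda_0d_i)/(1+\lambda d_i)$. Then, with independent standard normal $\xi_i$,
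\begin{equation}\label{ell}
\ell=-\tfrac12\sum_i\psi(\eta+\log r_i)-\tfrac12\sum_i(e^\eta r_i-1)(\xi_i^2-1).
\end{equation}

The first sum lies between $cn\Delta$ and $Cn\Delta$. For large $|\eta|$ this holds because $\log r_i$ is bounded. For bounded $\eta$, the sum is comparable to $n$ times the squared mean plus the variance of the numbers $\eta+\log r_i$. The mean is $\eta+O(|\lambda-\lambda_0|)$. The variance is comparable to $(\lambda-\lambda_0)^2$ by (C3), since $|\log r_i-\log r_j|$ is comparable to $|\lambda-\lambda_0||d_i-d_j|$.

For the second sum, let $Z(\lambda)=n^{-1/2}\sum_ir_i(\lambda)(\xi_i^2-1)$. This process and its first two derivatives have bounded second moments. The inequality
\begin{equation}\label{sob}
\sup_{[a,b]}|f|\le\frac1{b-a}\int_a^b|f|+\int_a^b|f'|
\end{equation}
gives $Z_*=\sup(|Z|+|Z'|)=O_P(1)$. The second sum equals $\sqrt n\{(e^\eta-1)Z(\lambda)+Z(\lambda)-Z(\lambda_0)\}$, whose absolute value is at most $C\sqrt nZ_*(\Delta^{1/2}+\Delta)$. Thus, with probability tending to one, for all $(\lambda,\eta)$,
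\begin{equation}\label{two}
-Cn\Delta-CZ_*^2\le\ell\le-cn\Delta+CZ_*^2 .
\end{equation}
In particular, the REML estimate is within $O_P(n^{-1/2})$ of $\lambda_0$.

The matrix $V+W$ lies between $C^{-1}e^{-|\eta|}$ and $Ce^{|\eta|}$ times $V_0+W_0$. Hence $(1+T)h\le Ce^{p|\eta|/2}$ everywhere. The set $\{\Delta\le1/n\}$ has area of order $1/n$, even if $\lambda_0$ is an endpoint. On this set $T$ has bounded expectation, because $\hat\beta(\lambda)$ has mean $\beta_0$ and covariance at most $CV_0$. So the average of $T$ over the set is $O_P(1)$. By Jensen's inequality and (\ref{two}), the normalizing constant of the posterior is at least $n^{-1}e^{-O_P(1)}$. We conclude that, uniformly in $(\lambda,\eta)$,
\begin{equation}\label{post}
(1+T)\times\text{posterior density}\le O_P(n)\,e^{C|\eta|-cn\Delta}.
\end{equation}
Since $\psi(\eta)\ge c\min(\eta^2,|\eta|)$, we also have, for each fixed $j\ge0$ and $C$,
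\begin{equation}\label{mom}
\iint|\lambda-\lambda_0|^j\,e^{C|\eta|-cn\Delta}\,d\lambda\,d\eta=O(n^{-1-j/2}).
\end{equation}

\subsection{Proof of Proposition 4}

(i) We have $\tau Q=e^\eta\sum_ir_i\xi_i^2+(\beta-\hat\beta)'V^{-1}(\beta-\hat\beta)$. Given $(y,\lambda,\tau)$, the vector $\beta$ has mean $\hat\beta-V(V+W)^{-1}\hat\beta$ and covariance at most $V$. Therefore
\[
\E(\tau Q\mid y,\lambda,\tau)\le e^\eta O_P(n)+p+T .
\]
On $[a,b]$, $B\le(s_b-s_a)/(s_b+s_a)<1$ and $s$ is Lipschitz. So $\delta(\lambda)\le C\{|\lambda-\lambda_0|+O_P(n^{-1/2})\}^k$. By (\ref{post}) and (\ref{mom}), the right side of (\ref{general}) is $O_P(n^{1-k/2})$.

(ii) The law of $y$ is contiguous to its law when $\beta_0=0$, so we may assume $\beta_0=0$. By interlacing, the eigenvalues of $K$ itself have variance bounded away from zero. Applying (\ref{post}) and (\ref{mom}) with $p=0$ shows that the null posterior $\Pi_0$ satisfies $\int(\lambda-\lambda_0)^{2k}d\Pi_0=O_P(n^{-k})$.

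We have $\BF=\int f\,d\Pi_0$, where
\[
f(\lambda)=\frac{L(\lambda;S,\Phi)}{L(\lambda;S,0)}=|I+H\Phi|^{-1/2}(1-U'\Omega U/R)^{-m/2},\qquad\Omega=\Phi(I+H\Phi)^{-1}.
\]
Change the basis for $\beta$ so that $H(\lambda_0)=I$. Then $H^{-1}$, $H$ and each derivative of $H$ are bounded on $[a,b]$. With a dot for $d/d\lambda$, we have $0\preceq\Omega\preceq H^{-1}$ and $\dot\Omega=-\Omega\dot H\Omega$, and the derivative of $\log|I+H\Phi|$ is ${\rm tr}(\Omega\dot H)$. The processes $U$ and $R/m$ and their derivatives have bounded second moments, so they are uniformly $O_P(1)$ by (\ref{sob}). Also $R/m$ is bounded away from zero with probability tending to one.

It follows that the derivatives of $\log f$ of orders $1,\dots,2k$ are uniformly $O_P(1)$. Hence $\sup|f^{(2k)}|/\inf f=O_P(1)$. The error of the Gauss rule is at most
\[
\frac{\sup|f^{(2k)}|}{(2k)!}\int P_k^2\,d\Pi_0,
\]
where $P_k$ is the monic orthogonal polynomial of degree $k$ for $\Pi_0$. This polynomial has the smallest norm among monic polynomials of degree $k$, so the integral is at most $\int(\lambda-\lambda_0)^{2k}d\Pi_0$. Dividing by $\BF\ge\inf f$ gives a relative error of $O_P(n^{-k})$. \hfill$\square$

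\end{document}
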